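# Existence, Completeness, and Efficiency of Moment Restrictions for Dyadic Network Formation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when fixed effects can be differenced out of a dyadic network formation model, and how much information survives. The link probability may be any analytic function of finitely many fixed effects per node. We show that an exact fixed-effect-free moment exists if and only if the link probability is a ratio of two finite-rank kernels on a set of covariate pairs of positive probability. If this holds for almost all pairs, the moments determine every polynomial restriction of the model. With i.i.d. nodes and continuously distributed fixed effects, and for almost every true parameter, they then reject every alternative whose polynomial restrictions differ from the true ones. When the link probability is rational in the fixed effects, a GMM estimator built from these moments attains the Cramér–Rao bound in dense networks, without estimating or bounding the fixed effects. This requires finite, nonsingular information and a compact parameter set that avoids a null set of degenerate values and any other value equivalent to the truth. We apply the results to a mutual-consent logit model with unobserved sociability, unobserved attractiveness, and correlated shocks.

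## 1 Introduction

People differ in how readily they form relationships, for reasons that researchers seldom observe. Dyadic models of link formation allow for this by giving each individual a fixed effect. A robust way to estimate such models is to find functions of small subgraphs whose conditional mean is zero whatever the fixed effects are. Graham (2017) found such functions on four nodes for the logit model with transferable utility (TU). Chen and Wu (2026) found one on five nodes, the pentad, for the logit model with nontransferable utility (NTU). There a link needs the consent of both parties, and the fixed effects are not additive.

The pentad shows that additivity is not what makes differencing possible. This raises three questions. Which models have exact moments? Do the moments identify the parameter? How much precision is lost by using them? Chen and Wu (2026, Assumption 4.4) assume identification. Bonhomme and Dano (2024) point out that functional differencing in networks guarantees neither identification nor consistent estimation, and leave both for future work. We address the three questions for link probabilities that are analytic in the fixed effects and the parameter. The fixed effects may have any finite dimension and may enter in any way.

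Our first result is a criterion for existence. An exact moment exists on some finite subgraph if and only if the link probability is a ratio of two finite-rank kernels for a positive-probability set of covariate pairs. When the ratio form holds for almost all pairs, we call the model *differenceable*.

Our second result shows that the moments of a differenceable model are complete. The obstacle is that each link is observed once. The conditional mean of a statistic is therefore affine in each link probability, whereas the model also has polynomial restrictions of higher degree. We show that a moment can be used to make conditionally independent substitutes for a link out of links to other nodes. Every polynomial restriction then becomes an exact moment on a larger subgraph. Suppose that the nodes are i.i.d. and that the fixed effects have a conditional density. For Lebesgue-almost every true parameter, the moments then reject every value whose polynomial restrictions differ from the true ones.

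Our third result concerns link probabilities that are rational in the fixed effects, as the TU and NTU logit models are after exponentiation. In dense networks, differencing then loses no information. We construct a GMM estimator from exact moments that attains the Cramér–Rao bound of the fixed-effects likelihood. It needs no estimate of the fixed effects, no bias correction, and no bound on their support. The result assumes finite, nonsingular information. It also assumes a compact parameter set that excludes a null set of degenerate values and any other value with the same polynomial restrictions as the truth.

We apply these results to an NTU model in which individuals differ both in their willingness to link and in their attractiveness as partners. The covariates may be asymmetric, and the two shocks in a pair follow a correlated logistic distribution. For almost every slope, the moments recover the sharp identified set, and they point identify the dependence parameter. We also give a support condition under which the pentad identifies a nonzero slope in the original model. With independent normal shocks and an atomless covariate index, we show that no subgraph carries a moment.

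Two limits should be kept in view. The moments are exact at any density, but our efficiency theorem does not cover the sparse sequences studied by Chen and Wu (2026). Our subgraphs are also large. The estimator shows what differencing can achieve and is not a computational substitute for the pentad.

*Related Literature.* Functional differencing is due to Bonhomme (2012). Bonhomme and Dano (2024) and Dano, Honoré and Weidner (2025) describe the moments of network logit models whose index is linear in the fixed effects. For static binary panels, Chamberlain (2010) and Davezies, D'Haultfœuille and Mugnier (2023) study the role of the error distribution. Honoré and Weidner (2025) and Dobronyi, Gu, Kim and Russell (2026) use the polynomial structure of dynamic logit likelihoods to count moments. The sufficiency half of our existence criterion adapts that counting idea.

Among NTU papers, Gao, Li and Xu (2023) allow dependent shocks and a scalar fixed effect, but give no limit distribution. Li, Shi and Zheng (2026) attain the Cramér–Rao bound in dense networks by estimating the fixed effects and removing the resulting bias. They allow links that are not rational, but require symmetric covariates and scalar effects in a compact set. Marshall (2026) allows correlated shocks and asymmetric covariates without fixed effects. His comparison of this literature finds no method that combines these two features with fixed effects and inference.

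Our proofs borrow a Cauchy–Schwarz construction from Conlon, Hàn, Person and Schacht (2012) and rooted subgraph counts from graph limit theory (Lovász, 2012). Reaching an efficiency bound with a spanning family of moments follows Chamberlain (1987) and Newey (2004). The regularized weight follows Carrasco and Florens (2000).

Section 2 sets out the model. Section 3 treats existence and identification and defines the estimator. Section 4 establishes efficiency, Section 5 treats NTU models, and Section 6 concludes. All proofs are in the appendices.

## 2 Network Formation Model

The data are the covariates $X_1,\dots,X_N$ and the undirected links $L_{ij}\in\{0,1\}$. Node $i$ also has an unobserved fixed effect $A_i$. Write $U_i=(X_i,A_i)$, with generic value $u=(x,a)\in\mathcal X\times\mathcal A$.

**Assumption 2.1 (Link function).** *The space $\mathcal X$ is standard Borel, with covariate distribution $\mu$. The sets $\mathcal A\subseteq\mathbb R^k$ and $\Theta\subseteq\mathbb R^d$ are open and connected. The known function $p_\theta(u,u')\in(0,1)$ is jointly Borel and symmetric in $(u,u')$. For each $(x,x')$ it is real analytic in $(a,a',\theta)$.*

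**Assumption 2.2 (Sampling).** *The $U_i$ are i.i.d. with a law $\nu$ that does not depend on $N$. The law of $X_i$ is $\mu$, and $A_i$ has a Lebesgue density given $X_i$. Given all the $U_i$, the links are independent with success probabilities $P_{ij}=p_{\theta_0}(U_i,U_j)$.*

The covariates may be discrete or continuous, and the conditional density of the fixed effects is arbitrary. We call the model *rational* if $p_\theta$ is a ratio of two polynomials in $(a,a')$ for each $(x,x',\theta)$.

For example, let $X_{ij}=w(X_i,X_j)$. The NTU model with independent shocks of cdf $F$ is
$$P_{ij}=F(\Gamma_i+X_{ij}^\top\beta)\,F(\Gamma_j+X_{ji}^\top\beta).\tag{2.1}$$
For logistic $F$, this is the model of Chen and Wu (2026). It is rational in $A_i=e^{-\Gamma_i}$.

## 3 Moment Restrictions and Estimation

### 3.1 Existence of Moment Restrictions

Let $E_n$ be the set of dyads among nodes $1,\dots,n$. For $\mathbf x\in\mathcal X^n$ and $\mathbf a\in\mathcal A^n$, let $P_\theta(\mathbf x,\mathbf a)$ be the array of link probabilities. Define the set of *polynomial restrictions*
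$$I_n(\mathbf x,\theta)=\{g\in\mathbb R[y_e:e\in E_n]:\ g(P_\theta(\mathbf x,\mathbf a))=0\text{ for all }\mathbf a\}.$$

A polynomial is *multi-affine* if it has degree at most one in each variable. Every function $\psi$ of the links is a unique multi-affine polynomial, and its conditional mean is $\psi(P)$. The fixed-effect-free moments therefore form the space
$$M_n(\mathbf x,\theta)=\{g\in I_n(\mathbf x,\theta):g\text{ is multi-affine}\}.$$
A *moment function at $\theta$* is a bounded Borel function $\psi(y,\mathbf x)$ with $\psi(\cdot,\mathbf x)\in M_n(\mathbf x,\theta)$ for almost every $\mathbf x$. It is *nontrivial* if $\psi(\cdot,\mathbf x)\ne0$ with positive probability.

Any moment can be written as $Dy_e-C$, where $C$ and $D$ do not involve $y_e$. We call the dyad $e$ *solvable* at $(\mathbf x,\theta)$ if some moment of this form has $D\notin M_n(\mathbf x,\theta)$. In that case $P_e=C(P)/D(P)$ wherever the denominator is nonzero.

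Let $S_\theta$ be the set of pairs $(x_1,x_2)$ such that, for some $n$, the dyad $(1,2)$ is solvable at $(x_1,x_2,X_3,\dots,X_n)$ with positive probability. The model is *differenceable at $\theta$* if $\mu^2(S_\theta)=1$.

We say that $p_\theta$ is a *finite-rank ratio* on a Borel set $S\subseteq\mathcal X^2$ if there are Borel functions $\varphi_1,\varphi_2,\dots$ of $u$, analytic in $a$, with the following property. For almost every $(x,x')\in S$ there are an integer $r$ and numbers $c_{st},d_{st}$, all of which may depend on $(x,x')$, such that
$$p_\theta(u,u')\sum_{s,t\le r}d_{st}\,\varphi_s(u)\varphi_t(u')=\sum_{s,t\le r}c_{st}\,\varphi_s(u)\varphi_t(u')\quad\text{for all }a,a',\tag{3.1}$$
and the sum on the left is not identically zero. The functions $\varphi_s$ may not depend on the partner's covariates. This is why (3.1) restricts even a product model such as (2.1).

**Theorem 3.1 (Existence).** *Suppose Assumption 2.1 holds, and fix $\theta$.*

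*(a) A nontrivial moment function exists if and only if $p_\theta$ is a finite-rank ratio on some set of positive $\mu^2$-measure.*

*(b) The model is differenceable if and only if $p_\theta$ is a finite-rank ratio on $\mathcal X^2$. If one value of $r$ works for almost all pairs, then $M_{20r}(\mathbf x,\theta)\ne\{0\}$ for almost every $\mathbf x$.*

*(c) Suppose also that $\mathcal X$ is a connected open Euclidean set, $\mu$ has a density, and $p_\theta$ is analytic in $(u,u')$. Then either the model is differenceable or it has no nontrivial moment function.*

Taking the $\varphi_s$ to be the monomials in $a$ shows that every rational model is differenceable at every $\theta$.

### 3.2 Completeness and Identification

The next result turns polynomial restrictions of any degree into moments. When $\mathbf x$ is an infinite sequence, $I_n$ and $M_n$ refer to its first $n$ terms.

**Proposition 3.1 (Completeness).** *Suppose Assumption 2.1 holds and the model is differenceable at $\theta$. For almost every sequence $\mathbf x$, every $n$, and every polynomial $g$ in $(y_e)_{e\in E_n}$, there are $n'\ge n$ and multi-affine polynomials $\tilde g$ and $D$ such that*

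- *$D\notin M_{n'}(\mathbf x,\theta)$, and*
- *$\tilde g-Dg$ lies in the ideal generated by $M_{n'}(\mathbf x,\theta)$.*

*In particular, $g\in I_n(\mathbf x,\theta)$ if and only if $\tilde g\in M_{n'}(\mathbf x,\theta)$.*

Identification faces a second obstacle. At a false parameter value, the conditional mean of a moment may be nonzero and still average to zero over the fixed effects. The following construction prevents this cancellation.

Let $\psi$ be a function of $n$ nodes. Take $n2^{n-1}$ nodes labeled $(i,\omega_{-i})$, where $i\le n$ and $\omega_{-i}$ is a vector $\omega\in\{0,1\}^n$ with its $i$th entry deleted. Let $\psi^\square$ be the product, over all $\omega$, of $\psi$ evaluated on the nodes $(1,\omega_{-1}),\dots,(n,\omega_{-n})$.

**Lemma 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\psi$ is a bounded function of links and covariates. Then $\mathbb E[\psi^\square]\ge0$, with equality if and only if $\mathbb E[\psi\mid U_1,\dots,U_n]=0$ almost surely. If $\psi$ is a moment function at $\theta$, so is $\psi^\square$.*

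Call $\theta$ *regular* if, for every $n$ and almost every $\mathbf x$, it minimizes $\dim M_n(\mathbf x,\cdot)$ over $\Theta$. Lebesgue-almost every $\theta$ is regular (Lemma A.1). Irregular values are those at which extra moments appear. Under the conditions of Theorem 3.2 of Chen and Wu (2026), their excluded value $\beta=0$ is an example, because $y_{12}y_{34}-y_{13}y_{24}$ becomes a moment there.

Call $\theta$ and $\theta_0$ *algebraically equivalent* if $I_n(\mathbf x,\theta)=I_n(\mathbf x,\theta_0)$ for every $n$ and almost every $\mathbf x$.

**Theorem 3.2 (Identification).** *Suppose Assumptions 2.1 and 2.2 hold, the model is differenceable at $\theta_0$, and $\theta_0$ is regular. Let $\theta\in\Theta$ be arbitrary.*

*(a) If $\theta$ is algebraically equivalent to $\theta_0$, every moment function at $\theta$ has mean zero.*

*(b) Otherwise, there is a moment function at $\theta$ whose mean is strictly positive for every conditional density of the fixed effects.*

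The set identified by the moments is thus the algebraic equivalence class of $\theta_0$, whatever the density of the fixed effects. To find it, one need not construct any moment. Observationally equivalent values always belong to this class. The class could be larger, since it makes no use of inequalities. In the model of Section 5.2 the two notions coincide.

### 3.3 GMM Estimator

The moments can be written down without model-specific algebra. Fix a closed ball $K\subset\mathcal A$, and let $m(y)$ be the vector of all multi-affine monomials on $E_n$. Define
$$\mathbf G_n(\mathbf x,\theta)=\int_{K^n}m(P_\theta(\mathbf x,\mathbf a))\,m(P_\theta(\mathbf x,\mathbf a))^\top\,d\mathbf a .$$
Identify each multi-affine polynomial with its coefficient vector. The null space of $\mathbf G_n$ is then $M_n$.

Let $r_n(\mathbf x)=\max_\theta\operatorname{rank}\mathbf G_n(\mathbf x,\theta)$, and let $e_j(\mathbf G)$ be the $j$th elementary symmetric function of the eigenvalues of $\mathbf G$. Set
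$$\mathbf Q_n(\mathbf x,\theta)=\sum_{j=0}^{r_n(\mathbf x)}e_j(\mathbf G_n)\,(-\mathbf G_n)^{r_n(\mathbf x)-j}.$$
By Lemma A.1, the columns of $\mathbf Q_n$ are moments and are analytic in $\theta$.

Fix a compact parameter set $R\subset\Theta$ and a compact neighborhood $R^+\subset\Theta$ of it. Multiply each column of each $\mathbf Q_n$ by a positive Borel function of $\mathbf x$, so that the column and its first two $\theta$-derivatives are bounded on $\mathcal X^n\times R^+$. Call the results the *base moments*.

An *instrument* for a base moment on $n$ nodes is a function
$$Z=\prod_{e\in B}L_e\prod_{i\le n'}\mathbb 1\{X_i\in C_i\},\qquad n'\ge n,\quad B\subseteq E_{n'}\setminus E_n,\tag{3.2}$$
where the $C_i$ come from a fixed countable algebra that generates the Borel sets. Instruments may therefore contain links to further nodes. They use no dyad of the base moment, so the product of the two is again a moment function.

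List all these products as $\psi_1,\psi_2,\dots$, where $\psi_j$ uses $n_j$ nodes. Rescale $\psi_j$ so that it and its first two $\theta$-derivatives are bounded by $2^{-j-n_j^2}$. Take any $q_N\to\infty$ with $2\max_{j\le q_N}n_j\le N$.

Let $\Psi_N(\theta)\in\mathbb R^{q_N}$ have as its $j$th entry the average of $\psi_j$ over all ordered tuples of distinct nodes. Let $\widehat\Omega_{jl}(\theta)$ be $\binom{n_j}2\binom{n_l}2$ times the average of $\psi_j\psi_l$ over all pairs of tuples with exactly two common nodes. Define
$$\tilde\theta\in\arg\min_{\theta\in R}\|\Psi_N(\theta)\|,\qquad\widehat{\mathbf J}=\frac{\partial\Psi_N(\tilde\theta)}{\partial\theta^\top},\qquad\widehat{\mathbf W}=\big(\widehat\Omega(\tilde\theta)+N^{-1/5}\mathbf I\big)^{-1}.$$
The estimator is the one-step update
$$\hat\theta=\tilde\theta-(\widehat{\mathbf J}^\top\widehat{\mathbf W}\widehat{\mathbf J})^{-1}\widehat{\mathbf J}^\top\widehat{\mathbf W}\,\Psi_N(\tilde\theta).\tag{3.3}$$
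We set $\hat\theta=\tilde\theta$ if either inverse fails to exist.

## 4 Asymptotic Analysis

Write $\dot P_{ij}=\partial_\theta p_{\theta_0}(U_i,U_j)$ and $v_{ij}=P_{ij}(1-P_{ij})$. Let $\mathcal T_N\subseteq\mathbb R^{E_N}$ be the range of the Jacobian of $P_{\theta_0}(\mathbf x,\mathbf a)$ in $\mathbf a$, evaluated at the true characteristics. It consists of the first-order changes in link probabilities that the fixed effects can produce.

Consider the likelihood that treats $A_1,\dots,A_N$ as unknown parameters. Its Fisher information for $\theta$ per dyad, after partialling out the fixed effects, is the matrix $\mathcal I_N$ with
$$c^\top\mathcal I_Nc=\binom N2^{-1}\min_{t\in\mathcal T_N}\sum_{i<j}\frac{(c^\top\dot P_{ij}-t_{ij})^2}{v_{ij}}.\tag{4.1}$$
The Cramér–Rao bound is $\binom N2^{-1}\mathcal I_N^{-1}$.

**Assumption 4.1.** *The model is rational, $\theta_0$ is regular, and $\mathbb E[\|\dot P_{12}\|^2/v_{12}]<\infty$.*

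**Theorem 4.1 (Efficiency).** *Suppose Assumptions 2.1, 2.2 and 4.1 hold.*

*(a) $\mathcal I_N$ converges in probability to a deterministic matrix $\mathcal I$. If $c^\top\mathcal Ic=0$, then almost surely $(c^\top\dot P_{ij})\in\mathcal T_n$ for every $n$.*

*(b) Suppose that $\mathcal I$ is nonsingular, and that $R$ consists of regular values, contains $\theta_0$, and contains no other value algebraically equivalent to $\theta_0$. Then*
$$\binom N2^{1/2}(\hat\theta-\theta_0)\xrightarrow{D}N(0,\mathcal I^{-1}),\qquad\widehat{\mathbf J}^\top\widehat{\mathbf W}\widehat{\mathbf J}\xrightarrow{P}\mathcal I.$$

The restriction to regular values plays the role of excluding the origin in Chen and Wu (2026). Every compact subset of $\Theta$ contains compact sets of regular values whose Lebesgue measure is arbitrarily close to its own. The truth need not be interior to $R$.

The reason for efficiency is as follows. Project the score for $\theta$ on the leading terms of all the moments. The residual is a perturbation of the link probabilities that no moment detects to first order. By Proposition 3.1, no polynomial restriction detects it either. In a rational model, such a perturbation can be produced by changing the fixed effects, so the likelihood cannot use it.

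## 5 Applications to Nontransferable Utility

Throughout this section, $w$ is bounded and Borel, and Assumption 2.2 holds.

### 5.1 Independent Shocks

**Proposition 5.1.** *In model (2.1), let $F$ be real analytic. Suppose that $w(x,X_j)^\top\beta$ has no atoms for almost every $x$. The following are equivalent:*

*(i) a nontrivial moment function exists at $\beta$;*

*(ii) the model is differenceable at $\beta$;*

*(iii) for some $T$ and all $z\in\mathbb R^T$, the $2^T$ functions $\gamma\mapsto\prod_{t\in J}F(\gamma+z_t)$, $J\subseteq\{1,\dots,T\}$, are linearly dependent.*

*The normal cdf violates (iii).*

Condition (iii) says that the static binary panel model with error cdf $F$ has fixed-effect-free moments for some number of periods.

The next result concerns the pentad $\psi(\beta)$ of Chen and Wu (2026, Theorem 3.1). It does not require regularity.

**Proposition 5.2.** *In model (2.1), let $F$ be logistic and $\beta_0\ne0$. Suppose that $\mathcal X$ is the support of $\mu$ in a Euclidean space and that $w$ is continuous. Suppose also that $\{w(x,x'):x'\in\mathcal X\}$ has nonempty interior for some $x\in\mathcal X$. Then $\mathbb E[\psi^\square(\beta)]\ge0$, with equality if and only if $\beta\in\{0,\beta_0\}$.*

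### 5.2 Unobserved Attractiveness and Correlated Shocks

Under TU, one additive effect absorbs both an individual's sociability and her appeal to others. Under NTU, the two enter different decisions, and (2.1) includes only the first. Consider instead
$$L_{ij}=\mathbb 1\{\Gamma_i+\Delta_j+X_{ij}^\top\beta\ge\epsilon_{ij}\}\cdot\mathbb 1\{\Gamma_j+\Delta_i+X_{ji}^\top\beta\ge\epsilon_{ji}\},\tag{5.1}$$
where $\Delta_j$ is unobserved attractiveness. The shocks have the bivariate logistic law of Ali, Mikhail and Haq (1978):
$$\Pr(\epsilon_{ij}\le s,\ \epsilon_{ji}\le t)=\big\{1+e^{-s}+e^{-t}+(1-\lambda)e^{-s-t}\big\}^{-1},\qquad\lambda\in(-1,1).$$
Independence corresponds to $\lambda=0$. The parameter is $\theta=(\beta,\lambda)$. Call a function of $(x,x')$ *additive* if it equals $f(x)+g(x')$ almost everywhere.

**Theorem 5.1.** *Consider model (5.1).*

*(a) The model is rational. For Lebesgue-almost every $\beta_0$, Assumption 4.1 holds at $(\beta_0,\lambda_0)$ for all $\lambda_0$ and all $\nu$ with covariate distribution $\mu$.*

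*(b) The value $(\beta,\lambda)$ is algebraically equivalent to $(\beta_0,\lambda_0)$ if and only if $\lambda=\lambda_0$ and one of*
$$z_+(x,x')=w(x,x')^\top(\beta-\beta_0),\qquad z_-(x,x')=w(x,x')^\top\beta-w(x',x)^\top\beta_0$$
*is additive. In that case the two values are observationally equivalent.*

*(c) If $\theta_0$ is regular and $w^\top c$ is not additive for any $c\ne0$, then $\mathcal I$ is nonsingular.*

At regular values, the moments therefore recover the sharp identified set. The case $z_-$ reflects the interchange of the two decisions, an ambiguity familiar from partial observability (Poirier, 1980; Marshall, 2026).

Suppose that $w$ is symmetric and satisfies the condition in (c). Then no two distinct parameter values are equivalent. The estimator (3.3) is efficient for $(\beta,\lambda)$ whenever $R$ is a compact set of regular values that contains the truth.

## 6 Conclusion

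In analytic dyadic models, exact moments exist precisely when the link probability is a finite-rank ratio on a set of covariate pairs of positive probability. In differenceable models, they determine all polynomial restrictions and identify a regular parameter up to algebraic equivalence. In dense rational models, under the conditions of Theorem 4.1, they attain the Cramér–Rao bound. We leave open the behavior at irregular parameter values, efficiency in sparse networks, and the search for small subgraphs that come close to the bound.

# Appendices

## A Notation and Auxiliary Results

A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere (Mityagin, 2020). This gives two facts.

**(F1)** The ideal $I_n(\mathbf x,\theta)$ is prime.

**(F2)** For almost every $\mathbf x$ and every $g\notin I_n(\mathbf x,\theta_0)$, we have $g(P)\ne0$ almost surely given $\mathbf X=\mathbf x$.

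The dimension of a span of finitely many analytic functions is the rank of their Gram matrix over a power of $K$. It is therefore Borel in the covariates. Such a span $V$ contains a nonzero $D$ with $P_eD\in V$ if and only if $\dim(V+P_eV)<2\dim V$. Hence solvability, and (3.1) for given $\varphi_1,\dots,\varphi_r$, are Borel conditions defined by ranks.

**Lemma A.1.** *Lebesgue-almost every $\theta$ is regular. The matrix $\mathbf Q_n$ is analytic in $\theta$, and its columns always lie in $M_n(\mathbf x,\theta)$. If $\theta$ is regular, they span that space for almost every $\mathbf x$.*

*Proof.* Since $K$ is compact, $\mathbf G_n$ is analytic in $\theta$. For each $\mathbf x$, its rank therefore equals $r=r_n(\mathbf x)$ for almost every $\theta$. Fubini's theorem gives the first claim. The matrix $\mathbf Q_n$ is analytic because it is a polynomial in the entries of $\mathbf G_n$.

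Let $\ell_1\ge\dots\ge\ell_r$ be the largest eigenvalues of $\mathbf G_n$. The others are zero, so $\mathbf Q_n=\prod_{s\le r}(\ell_s\mathbf I-\mathbf G_n)$. This matrix annihilates every eigenvector with a nonzero eigenvalue. It thus equals $\prod_s\ell_s$ times the orthogonal projector on $M_n$. The scalar is positive when the rank is $r$. ∎

For an instrument (3.2), write $\bar Z=\mathbb E[Z\mid U_1,\dots,U_n]$. Let $\mathcal F_n$ be the completed $\sigma$-field generated by all the $\bar Z$.

**Lemma A.2.** *(i) If $f$ is integrable and $\mathcal F_n$-measurable, and $\mathbb E[f\bar Z]=0$ for all $Z$, then $f=0$ almost surely.*

*(ii) For $i,j\le n$, the variables $X_i$ and $P_{ij}$ are $\mathcal F_n$-measurable. So is $\mathbb E[c(X_1,\dots,X_{n'})\prod_{e\in B}P_e\mid U_1,\dots,U_n]$ for bounded Borel $c$ and $B\subseteq E_{n'}\setminus E_n$.*

*Proof.* Giving two instruments disjoint sets of further nodes shows that the $\bar Z$ are closed under multiplication. They are bounded and include the constant one. The monotone class theorem gives (i).

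The claim for $X_i$ follows by taking $B=\varnothing$. The last claim follows by approximating $c$ in $L^2$ by linear combinations of indicators of rectangles.

For $P_{ij}$, let $T$ be the operator on $L^2(\nu)$ with kernel $p_{\theta_0}$. It is self-adjoint and Hilbert–Schmidt, with norm at most one. For $s\ge2$, the kernel of $T^s$ at $(U_i,U_j)$ equals $\bar Z$, where $Z$ is a path of length $s$ from $i$ to $j$ through further nodes. The operator $T-T(\mathbf I-T^2)^m$ is a linear combination of such powers. By dominated convergence over the eigenvalues, it tends to $T$ in Hilbert–Schmidt norm. Its kernel therefore tends to $p_{\theta_0}$ in $L^2$. ∎

## B Existence and Identification

### B.1 Proof of Theorem 3.1

We first record an observation. Suppose that $M_n(\mathbf x,\theta)$ has a nonzero element using only dyads in a set $B$. Choose such an element with the fewest variables. It is not constant, so it involves some $y_e$. Its derivative in $y_e$ is nonzero and has fewer variables, so it is not a moment. Hence some dyad in $B$ is solvable.

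We now show that $p_\theta$ is a finite-rank ratio on $S$ if and only if $\mu^2(S\setminus S_\theta)=0$.

*A finite-rank ratio gives solvable dyads.* Let $S^r$ be the set of pairs satisfying (3.1) with $\varphi_1,\dots,\varphi_r$, and put $m=10r$. Take $\mathbf x\in\mathcal X^{2m}$ with $(x_i,x_j)\in S^r$ for all $i\le m<j$.

Multiply each of the $2^{m^2}$ multi-affine monomials in these cross-dyad probabilities by the product of all $m^2$ denominators in (3.1). The result is a polynomial that is homogeneous of degree $m$ in each of the $2m$ vectors $(\varphi_s(u_i))_{s\le r}$. The space of such polynomials has dimension
$$\binom{m+r-1}{r-1}^{2m}\le(11e)^{2rm}<2^{10rm}=2^{m^2}.$$
The products are therefore linearly dependent. The product of the denominators is a nonzero analytic function and can be canceled. This gives a nonzero moment on the cross dyads, so one of them is solvable.

Suppose that $S'=S^r\setminus S_\theta$ had positive measure. Two applications of Jensen's inequality show that all cross pairs lie in $S'$ with probability at least $\mu^2(S')^{m^2}$. Some fixed cross dyad would then, with positive probability, be solvable and have its covariates outside $S_\theta$. This contradicts the definition of $S_\theta$. Taking the union over $r$ gives $\mu^2(S\setminus S_\theta)=0$.

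*Solvable dyads give a finite-rank ratio.* Draw $u_3,u_4,\dots$ independently from the product of $\mu$ and the uniform law on $K$. Let the $\varphi_s$ list the functions
$$u\mapsto\prod_{j\in J}p_\theta(u,u_j),\qquad J\subset\{3,4,\dots\}\text{ finite}.$$

Fix $(x_1,x_2)\in S_\theta$. Disjoint blocks of the sequence are independent trials, and solvability persists when nodes are added. Almost surely, then, $(1,2)$ is solvable for some $n$, through a moment $Dy_{12}-C$ that depends only on the covariates.

The function $D(P_\theta(\mathbf x,\mathbf a))$ is analytic and not identically zero. For almost every $(a_3,\dots,a_n)$ it is thus a nonzero function of $(a_1,a_2)$. With $u_3,\dots,u_n$ fixed, $C$ and $D$ are multi-affine in the $P_{1j}$ and $P_{2j}$. They are therefore bilinear in $\varphi(u_1)$ and $\varphi(u_2)$, which is (3.1). By Fubini's theorem, one sequence $u_3,u_4,\dots$ works for almost every pair in $S_\theta$.

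These two steps prove (b). For (a), it remains to show that a nontrivial moment function exists if and only if $\mu^2(S_\theta)>0$. The opening observation gives necessity. Conversely, if $\mu^2(S_\theta)>0$, some $M_n$ is nonzero with positive probability. Some column of the orthogonal projector on $M_n$ is then a nontrivial moment function.

Under the conditions of (c), the Gram matrices are analytic in $\mathbf x$, so their ranks are almost everywhere constant. For each $n$, solvability of $(1,2)$ has probability zero or one. Hence $\mu^2(S_\theta)\in\{0,1\}$. ∎

### B.2 Proof of Proposition 3.1

Fix $n$. Split the nodes beyond $n$ into disjoint infinite sets $V_{e,t}$, indexed by $e\in E_n$ and $t\ge1$. By differenceability, almost surely each $(e,t)$ has a moment
$$D_{e,t}\,y_e-C_{e,t}$$
in which $D_{e,t}$ is not a moment, and which uses only the endpoints of $e$ and finitely many nodes of $V_{e,t}$. Every dyad in $C_{e,t}$ or $D_{e,t}$ has an endpoint in $V_{e,t}$. Different indices $(e,t)$ therefore use disjoint sets of dyads.

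Let $g$ have degree at most $m$ in each variable. In each monomial of $g$ and for each $e\in E_n$, replace the power $y_e^s$, $0\le s\le m$, by
$$\prod_{t\le s}C_{e,t}\prod_{s<t\le m}D_{e,t}.$$
Call the result $\tilde g$, and put $D=\prod_e\prod_{t\le m}D_{e,t}$. Both are multi-affine, because their factors use disjoint dyads.

By (F1), $D$ is not a moment. Modulo the ideal generated by the moments, $C_{e,t}\equiv D_{e,t}y_e$, and hence $\tilde g\equiv Dg$. The last assertion follows from (F1). ∎

### B.3 Proof of Lemma 3.1

The copies indexed by $\omega\ne\omega'$ share a node only if $\omega$ and $\omega'$ differ in a single entry, and then they share exactly one. They have no common dyad, so the conditional mean of $\psi^\square$ is the product of their conditional means. This proves the last assertion.

Let $f=\mathbb E[\psi\mid U_1,\dots,U_n]$. We claim that, for functions $|g_i|\le1$,
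$$\Big|\mathbb E\Big[f\prod_{i\le n}g_i(U_i)\Big]\Big|^{2^n}\le\mathbb E[\psi^\square].\tag{B.1}$$
Apply the Cauchy–Schwarz inequality $n$ times. At step $s$, condition on all current copies of $U_s$ and bound their factors $g_s$ by one. Write the square of the remaining conditional expectation using two independent copies of all other variables.

After step $s$ there are $2^s$ copies of $f$, and the copies of $U_i$ are indexed by $(\omega_j)_{j\le s,\,j\ne i}$. After step $n$ the expectation is $\mathbb E[\psi^\square]$, which proves (B.1).

If $\mathbb E[\psi^\square]=0$, then $f$ integrates to zero over every measurable rectangle, so $f=0$ almost surely. The converse is immediate. ∎

### B.4 Proof of Theorem 3.2

**Lemma B.1.** *Under the conditions of Theorem 3.2, suppose that $M_n(\mathbf x,\theta)\subseteq M_n(\mathbf x,\theta_0)$ for every $n$ and almost every $\mathbf x$. Then $\theta$ and $\theta_0$ are algebraically equivalent.*

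*Proof.* Regularity gives $\dim M_n(\mathbf x,\theta_0)\le\dim M_n(\mathbf x,\theta)$, so the two spaces coincide. Given $g$, take $\tilde g$ and $D$ from Proposition 3.1 at $\theta_0$. Their two properties involve only the common space $M_{n'}$, so they also hold at $\theta$. By (F1), at either parameter value $g\in I_n$ if and only if $\tilde g\in M_{n'}$. ∎

*Proof of Theorem 3.2.* Part (a) is immediate. For (b), Lemma B.1 gives an $n$ for which the inclusion fails on a set of positive measure. Some column $\psi$ of the projector on $M_n(\mathbf x,\theta)$ then lies outside $M_n(\mathbf x,\theta_0)$ on a set of positive measure. This choice does not involve the density of the fixed effects.

By (F2), the conditional mean of $\psi$ is not almost surely zero. By Lemma 3.1, $\psi^\square$ is a moment function at $\theta$ with positive mean. ∎

## C Asymptotic Theory

Functions are evaluated at $\theta_0$ unless an argument is shown. Put $\xi_e=L_e-P_e$. For a polynomial $g$ and an array $\delta$, write $dg(\delta)=\sum_e\partial_eg(P)\,\delta_e$.

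### C.1 Projection on single dyads

For a moment $\psi$ on $n$ nodes and $e=(i,j)$, let $h^e(u,u')=\mathbb E[\partial_e\psi(P)\mid U_i=u,U_j=u']$. Define
$$h_\psi(u,u')=\tfrac12\sum_{e\in E_n}\{h^e(u,u')+h^e(u',u)\}.$$
For any symmetric integrable $\delta(u,u')$, with $\delta_{ij}=\delta(U_i,U_j)$,
$$\mathbb E[h_\psi\,\delta]=\mathbb E[d\psi(\delta)].\tag{C.1}$$
Write $h_j=h_{\psi_j}$.

**Lemma C.1.** *Up to an absolute constant, $|h_j|\le2^{-j}$ and*
$$\Big\|\Psi_{N,j}-\binom N2^{-1}\sum_{s<t}h_j(U_s,U_t)\,\xi_{st}\Big\|_{L^2}\le2^{-j}N^{-3/2}.$$
*Moreover, $\mathbb E[\partial_\theta\psi_j]=-\mathbb E[h_j\dot P]$ and $\mathbb E[\widehat\Omega_{jl}]=\mathbb E[v\,h_jh_l]$.*

*Proof.* Write $\psi=\psi_j$, $n=n_j$ and $M=2^{-j-n^2}$. Since $\psi(P)=0$,
$$\psi(L)=\sum_{\varnothing\ne B\subseteq E_n}\partial_B\psi(P)\prod_{e\in B}\xi_e,\qquad|\partial_B\psi(P)|\le2^{|B|}M.$$
In particular, $|h_j|\le n^2M$. For $B=\{e\}$, subtract $h^e\xi_e$. The subtracted terms average to the stated sum.

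For each $B$, the remaining terms for two tuples are uncorrelated unless the tuples share at least three nodes. When $|B|\ge2$, this holds because the two copies of $B$ must coincide. When $|B|=1$, the dyads must coincide, and the coefficients are centered given their endpoints.

At most a fraction $n^6/N^3$ of pairs of tuples share three nodes. The remainder therefore has $L^2$ norm at most $2\cdot3^{n^2/2}n^3MN^{-3/2}$, which gives the bound.

Differentiating the identity $\psi(P_\theta,\mathbf x;\theta)=0$ gives
$$(\partial_\theta\psi)(P)+d\psi(\dot P)=0.\tag{C.2}$$
Together with (C.1), this yields the mean derivative.

Finally, let two tuples share exactly two nodes, which form dyad $e$ of the first and dyad $e'$ of the second. The conditional mean of $\psi_j\psi_l$ is $v_e\,\partial_e\psi_j(P)\,\partial_{e'}\psi_l(P)$. Integrating out the other nodes and averaging over positions and orientations gives the last claim. ∎

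### C.2 The residual score

Consider the Hilbert space with inner product $\mathbb E[v\,fg]$. Let $\mathcal H$ be the closed span of the $h_j$. By Assumption 4.1, each component of $\dot P/v$ belongs to this Hilbert space. Let $h^*$ be the componentwise projection of $\dot P/v$ on $\mathcal H$, and define
$$\mathcal I=\mathbb E[v\,h^*h^{*\top}].$$

**Lemma C.2.** *For every $c\in\mathbb R^d$, the array $\delta=c^\top(\dot P-vh^*)$ almost surely belongs to $\mathcal T_n$ for every $n$.*

*Proof. Step 1: no moment detects $\delta$.* By construction, $\delta\in L^2$ and $\mathbb E[h_j\delta]=0$ for all $j$. Let $\psi$ be a base moment on $n$ nodes and $Z$ an instrument. Since $\psi(P)=0$, we have $d(\psi Z)(\delta)=Z(P)\,d\psi(\delta)$. Hence (C.1) gives
$$\mathbb E[d\psi(\delta)\,\bar Z]=0.$$

The variable $d\psi(\delta)$ is $\mathcal F_n$-measurable. Indeed, by (C.2) it is a function of the covariates, the $P_e$, and the $h^*_e$ for $e\in E_n$. Lemma A.2(ii) covers the covariates, the $P_e$, and each $h_j(U_s,U_t)$ with $s,t\le n$. Because $v>0$, the function $h^*$ is an almost sure limit of linear combinations of the $h_j$.

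Lemma A.2(i) now gives $d\psi(\delta)=0$ almost surely. Since $\theta_0$ is regular, the base moments span $M_n$. Thus, almost surely, $d\psi(\delta)=0$ for all $n$ and all $\psi\in M_n(\mathbf X,\theta_0)$.

*Step 2: no polynomial restriction detects $\delta$.* Condition on the sequence of covariates, and let $g\in I_n$. Proposition 3.1 gives $\tilde g-Dg=\sum_sg_sm_s$, where $\tilde g$ and the $m_s$ are moments and the $g_s$ are polynomials. Differentiate at $P$ in the direction $\delta$. We have $g(P)=m_s(P)=0$, so Step 1 gives $D(P)\,dg(\delta)=0$.

By (F2), $dg(\delta)=0$ almost surely. The ideal $I_n$ is finitely generated, so this holds for all $g\in I_n$ simultaneously.

*Step 3: $\delta$ is tangent.* We use the Jacobian criterion: in characteristic zero, the transcendence degree of a family of rational functions equals the generic rank of its Jacobian (Ehrenborg and Rota, 1993). Let $t$ be this number for $(P_e)_{e\in E_n}$, and choose $t$ coordinates that form a transcendence basis.

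Each other coordinate $e$ satisfies a nonzero relation $g_e\in I_n$ in $y_e$ and the basis coordinates. Choose it with least degree in $y_e$. Then $\partial_eg_e\notin I_n$, so $\partial_eg_e(P)\ne0$ almost surely.

The common null space of the $dg_e$ therefore has dimension $t$. It contains $\mathcal T_n$, which almost surely has dimension $t$. The two spaces are equal, and Step 2 gives $\delta\in\mathcal T_n$. ∎

### C.3 Proof of Theorem 4.1

*Part (a).* Take $t=\delta$ in (4.1). The law of large numbers for $U$-statistics gives
$$c^\top\mathcal I_Nc\le\binom N2^{-1}\sum_{i<j}v_{ij}(c^\top h^*_{ij})^2\xrightarrow{P}c^\top\mathcal Ic.$$

For the reverse inequality, let $\psi$ be a finite linear combination of the $\psi_j$ with $h_\psi\ne0$. Let $\bar\psi_N$ be its average over tuples, and put $b_{ij}=\binom N2\partial_{ij}\bar\psi_N(P)$. The function $\bar\psi_N(P)$ vanishes for all values of the fixed effects. Hence $\sum_{i<j}b_{ij}t_{ij}=0$ for every $t\in\mathcal T_N$. By the Cauchy–Schwarz inequality,
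$$c^\top\mathcal I_Nc\ge\frac{\big\{\binom N2^{-1}\sum_{i<j}b_{ij}\,c^\top\dot P_{ij}\big\}^2}{\binom N2^{-1}\sum_{i<j}v_{ij}b_{ij}^2}.$$

Given $(U_i,U_j)$, the coefficient $b_{ij}$ is a bounded $U$-statistic with mean $h_\psi(U_i,U_j)$ and variance $O(1/N)$. The right side thus converges in probability to $(\mathbb E[h_\psi c^\top\dot P])^2/\mathbb E[vh_\psi^2]$. The supremum of this ratio over $\psi$ is $c^\top\mathcal Ic$. If no such $\psi$ exists, then $\mathcal I=0$ and the upper bound suffices.

Hence $\mathcal I_N\to\mathcal I$ in probability. If $c^\top\mathcal Ic=0$, then $c^\top h^*=0$, and Lemma C.2 gives the second assertion.

*Part (b).* Regard moment vectors as elements of $\ell^2$ by appending zeros. On $R$, the functions $\Psi_N$ are equicontinuous and converge pointwise in probability to $\Psi(\theta)=(\mathbb E\psi_j(\theta))_j$. The convergence is therefore uniform.

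Suppose that $\Psi(\theta)=0$ for some $\theta\in R$. For each base moment $\psi$, Lemma A.2 gives $\psi(P,\mathbf X;\theta)=0$ almost surely. By (F2) and the regularity of $\theta$, we obtain $M_n(\mathbf x,\theta)\subseteq M_n(\mathbf x,\theta_0)$ almost everywhere. Lemma B.1 then gives $\theta=\theta_0$. Since $R$ is compact, $\tilde\theta\to\theta_0$ in probability.

Let $\mathbf h=(h_1,\dots,h_{q_N})^\top$, $\mathbf J=-\mathbb E[\mathbf h\dot P^\top]$ and $\Omega=\mathbb E[v\mathbf h\mathbf h^\top]$. If $\mathbb E[h_jc^\top\dot P]=0$ for all $j$, then $c^\top\mathcal Ic=0$, so $c=0$. The smallest singular value of $\mathbf J$ is therefore bounded away from zero for large $N$.

Lemma C.1 gives $\|\Psi_N(\tilde\theta)\|\le\|\Psi_N(\theta_0)\|=O_p(N^{-1})$. A Taylor expansion then gives $\tilde\theta-\theta_0=O_p(N^{-1})$.

A $U$-statistic of order $n$ with kernel bounded by $M$ has variance at most $nM^2/N$. Our scaling makes these bounds summable over the entries of $\widehat{\mathbf J}$ and $\widehat\Omega$. Consequently,
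$$\|\widehat{\mathbf J}-\mathbf J\|+\|\widehat\Omega(\tilde\theta)-\Omega\|=O_p(N^{-1/2}).$$
Put $\tau=N^{-1/5}$ and $\mathbf C=(\Omega+\tau\mathbf I)^{-1}\mathbf J$. Then $\|\mathbf C\|=O(\tau^{-1})$ and
$$\|\widehat{\mathbf W}\widehat{\mathbf J}-\mathbf C\|=O_p(\tau^{-2}N^{-1/2})=o_p(1).$$

For fixed $c$, the vector $-\mathbf Cc$ minimizes
$$\mathbb E\big[v\,(c^\top\dot P/v-b^\top\mathbf h)^2\big]+\tau\|b\|^2\quad\text{over }b\in\mathbb R^{q_N}.$$
Every fixed finite combination of the $h_j$ is eventually feasible, and its penalty tends to zero. The minimum therefore tends to the squared distance from $c^\top\dot P/v$ to $\mathcal H$. By Pythagoras' theorem, $\mathbb E[v\|\mathbf C^\top\mathbf h+h^*\|^2]\to0$. It follows that $\mathbf C^\top\mathbf J\to\mathcal I$, and hence $\widehat{\mathbf J}^\top\widehat{\mathbf W}\widehat{\mathbf J}\to\mathcal I$ in probability.

Substitute $\Psi_N(\tilde\theta)=\Psi_N(\theta_0)+\widehat{\mathbf J}(\tilde\theta-\theta_0)+O_p(N^{-2})$ into (3.3), and apply Lemma C.1. Its remainder contributes $O_p(\tau^{-1}N^{-3/2})=o_p(N^{-1})$. Thus
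$$\hat\theta-\theta_0=\mathcal I^{-1}\binom N2^{-1}\sum_{i<j}h^*_{ij}\,\xi_{ij}+o_p(N^{-1}).$$

Given the $U_i$, the summands are independent and centered, and their average variance tends to $\mathcal I$. The Lindeberg condition holds in probability because $\mathbb E[v\|h^*\|^2\mathbb 1\{\|h^*\|>\varepsilon N\}]\to0$. The conditional central limit theorem completes the proof. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

Statement (ii) implies (i) by Theorem 3.1.

Suppose (iii) holds, and take the least such $T$. There are then $z_1,\dots,z_{T-1}$ whose products are linearly independent. Let the $\varphi_s$ be these products. For every $z$, dependence gives $D_z(\gamma)F(\gamma+z)=C_z(\gamma)$, with $C_z$ and $D_z\ne0$ in the span of the $\varphi_s$. Multiplying two such identities gives (3.1), and hence (ii).

Suppose (iii) fails. For every $T$, the Gram determinant of the $2^T$ products is then a nonzero analytic function of $z$. Such a function is almost surely nonzero at independent atomless coordinates. This follows by induction, since a nonzero analytic function of one variable has countably many zeros.

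Given $X_i$, the indices $X_{ij}^\top\beta$, $j\ne i$, are independent and atomless. Almost surely, then, at every node $i$ the products of the $F(\Gamma_i+X_{ij}^\top\beta)$ over subsets of partners are linearly independent. Distinct multi-affine monomials in the $P_{ij}$ are distinct tensor products of these functions. Hence $M_n=\{0\}$ almost surely, and (i) fails.

For the normal cdf $\Phi$, take $z_t=2^t$. As $\gamma\to-\infty$,
$$\log\prod_{t\in J}\Phi(\gamma+z_t)=-\tfrac12|J|\gamma^2-\gamma\sum_{t\in J}z_t+O(\log|\gamma|).$$
The subset sums are distinct, so the ratio of any two products tends to zero or infinity. The products are therefore linearly independent for every $T$. ∎

### D.2 Proof of Proposition 5.2

The pentad vanishes identically at $\beta=0$ and is a moment at $\beta_0$. By Lemma 3.1, it remains to show that a conditional mean that vanishes almost surely forces $\beta\in\{0,\beta_0\}$. By (F2) and continuity, such a conditional mean vanishes for all covariates in $\mathcal X^5$ and all fixed effects.

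The pentad is a $3\times3$ determinant with pivots $i,j$ and one row for each of three peripheral nodes $r$. Give both pivots the covariate $x$. Put $W_r=e^{-w(x,x_r)^\top\beta}$ and $W_r^0=e^{-w(x,x_r)^\top\beta_0}$. By the formulas in Appendix D.1 of Chen and Wu (2026), the conditional mean is then a determinant whose row $r$ is a positive multiple of
$$\big(W_rP_{ir},\ -W_rP_{jr},\ P_{ij}(P_{ir}-P_{jr})\big).$$

With $a_i=e^{-\Gamma_i}$, we have $P_{ir}(1+a_iW_r^0)=P_{jr}(1+a_jW_r^0)$. After rescaling rows and columns, row $r$ becomes
$$\big(W_r(1+a_jW^0_r),\ W_r(1+a_iW_r^0),\ W_r^0(a_j-a_i)\big).$$
Column operations reduce the determinant to a nonzero multiple of
$$(a_i-a_j)^2\det\big[\,1,\ 1/W_r^0,\ 1/W_r\,\big]_r.$$

If this always vanishes, the functions $1$, $e^{z^\top\beta_0}$ and $e^{z^\top\beta}$ are linearly dependent on a set of $z$ with nonempty interior. Exponentials with distinct exponents are linearly independent on such a set. Hence $\beta\in\{0,\beta_0\}$. ∎

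### D.3 Proof of Theorem 5.1

Put $(a_i,b_i)=(e^{-\Gamma_i},e^{-\Delta_i})$, $W_{ij}=e^{-X_{ij}^\top\beta}$, $\kappa=1-\lambda$ and $S_{ij}=W_{ij}a_ib_j$. The odds against a link are
$$O_{ij}=1/P_{ij}-1=S_{ij}+S_{ji}+\kappa S_{ij}S_{ji}.\tag{D.1}$$

*Part (a).* Rationality follows from (D.1). The span of the multi-affine monomials in $P$ equals $\prod_eP_e$ times the span of those in $O$. Also, $\kappa O$ is the array of odds at $\lambda=0$ with each $a_i$ replaced by $\kappa a_i$. Thus $\dim M_n$ does not depend on $\lambda$, and Lemma A.1 gives the claim about regularity.

Since $w$ is bounded, $\|\partial_\theta O\|\le CO$ for a constant $C$. Hence $\|\dot P\|^2/v\le C^2O/(1+O)^2\le C^2$.

*Part (b), sufficiency.* If $z_+=f(x)+g(x')$, replace $(\Gamma_i,\Delta_i)$ by $(\Gamma_i-f(X_i),\Delta_i-g(X_i))$. If $z_-=f(x)+g(x')$, replace it by $(\Delta_i-f(X_i),\Gamma_i-g(X_i))$. The first change preserves the two indices in (5.1) when $\beta$ replaces $\beta_0$, and the second interchanges them. Each is a bijection of the fixed effects that preserves all link probabilities. The two values are thus observationally and algebraically equivalent.

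*Part (b), necessity.* Fix a covariate sequence at which the ideals agree. Take $m\ge3$ row nodes $i$ and $n>2m$ column nodes $j$, and allow complex fixed effects. In this part, unprimed symbols refer to $\theta_0$ and primed symbols to $\theta$.

Given the row effects $\alpha=(a_i,b_i)_{i\le m}$, define $s_j=(W_{ij}a_i)_i$ and $t_j=(W_{ji}b_i)_i$. Column $j$ of the odds matrix ranges over
$$\Sigma_j=\{b\,s_j+a\,t_j+\kappa ab\,(s_j\circ t_j):a,b\in\mathbb C\}\subset\mathbb C^m,$$
where $\circ$ is the entrywise product. Define $\Sigma_j'(\alpha')$ in the same way at $\theta$.

We use two standard facts (Harris, 1992, Theorems 3.16 and 11.12). The image of a polynomial map is constructible, and so contains a dense Zariski-open subset of its closure. The dimension of a constructible set is at most that of its projection plus the largest dimension of a fiber.

The two polynomial maps from fixed effects to $m\times n$ odds matrices satisfy the same polynomial relations, so their images have the same closure. For a nonempty Zariski-open set of row and column effects, the odds matrix at $\theta_0$ is therefore also attained at $\theta$. Choose $\alpha$ in the projection of this set, subject to two further generic conditions:

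1. All entries of $\alpha$ are nonzero, and $s_j,t_j,s_j\circ t_j$ are linearly independent for every $j$.
2. The vector $(a_i/b_i)_i$ is not proportional to $(e^{z_-(x_i,x_l)-z_+(x_i,x_j)})_i$ for any columns $j,l$.

The product $\prod_j\Sigma_j$ has dimension $2n$. A dense open subset of it is covered by the sets $\prod_j\{\Sigma_j\cap\Sigma'_j(\alpha')\}$ as $\alpha'$ ranges over $\mathbb C^{2m}$. One of these sets must have dimension at least $2n-2m$. For that $\alpha'$, the intersection $\Sigma_j\cap\Sigma_j'$ has dimension two for all but at most $2m$ columns. Call these columns good.

For a good column, the closure of $\Sigma_j'$ is irreducible of dimension at most two, so it equals $\Sigma_j$. The vectors $s_j',t_j',s_j'\circ t_j'$ then span a three-dimensional space. By condition 1, $\Sigma_j$ is a quadric surface whose only lines through the origin are $\mathbb Cs_j$ and $\mathbb Ct_j$. Hence, for nonzero scalars $\ell,\ell'$,
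$$(s_j',t_j')=(\ell s_j,\ell't_j)\quad\text{or}\quad(s_j',t_j')=(\ell t_j,\ell's_j).$$
In either case, $s_j'+t_j'+\kappa's_j'\circ t_j'\in\Sigma_j$ forces $\kappa'=\kappa$. Thus $\lambda=\lambda_0$.

In the first case, $(a_i')_i$ is proportional to $(e^{z_+(x_i,x_j)}a_i)_i$. In the second, it is proportional to $(e^{z_-(x_i,x_j)}b_i)_i$. By condition 2, all good columns fall in the same case. For one choice $z\in\{z_+,z_-\}$, the vector
$$\big(z(x_i,x_j)-z(x_1,x_j)\big)_{i\le m}$$
is therefore the same for all but at most $2m$ columns.

This holds almost surely for every $m$ and $n$. Given the row covariates, these vectors are i.i.d. across columns. One choice of $z$ occurs for infinitely many $n$, and the law of large numbers shows that their law is then degenerate. The functions $z(X_i,\cdot)$, $i\le m$, thus agree almost everywhere up to constants.

One choice of $z$ occurs for infinitely many $m$. For at least one of $z_+$ and $z_-$, all the $z(X_i,\cdot)$, $i\ge1$, therefore agree up to constants with positive probability. They are i.i.d. elements of the separable space $L^2(\mu)$ modulo constants, so their law is degenerate. That function is additive.

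*Part (c).* Let $(c,c_\lambda)$ be a null direction of $\mathcal I$, and put $z=w^\top c$. By Theorem 4.1(a), on every finite set of nodes the derivative of the odds in this direction can be matched by perturbing the fixed effects.

Fix three row nodes. For a column with characteristics $u$, consider the perturbations $(\eta_i,\eta_i')_{i\le3}$ of $(\log a_i,\log b_i)_{i\le3}$ that match its three dyads, given some perturbation of its own effects. They form an affine subspace $\mathcal V(u)\subseteq\mathbb R^6$.

For almost every choice of rows, the subspaces of finitely many i.i.d. columns intersect almost surely. Take the smallest dimension that such an intersection attains with positive probability. Almost surely, a further column does not reduce an intersection of that dimension. By Fubini's theorem, some $(\eta,\eta')$ lies in $\mathcal V(u)$ for $\nu$-almost every $u$.

For a column with covariate $x'$ and effects $(a,b)$, define $s,t\in\mathbb R^3$ as above. For almost all rows and $x'$, the vectors $s,t,s\circ t$ form a basis. Put $f_i=z(x_i,x')+\eta_i$ and $g_i=z(x',x_i)+\eta_i'$. Differentiating (D.1) shows that
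$$b\,f\circ(s+\kappa a\,s\circ t)+a\,g\circ(t+\kappa b\,s\circ t)+c_\lambda ab\,s\circ t$$
lies in the span of $s+\kappa a\,s\circ t$ and $t+\kappa b\,s\circ t$.

The determinant of these three vectors is a polynomial in $(a,b)$. For almost every $x'$ it vanishes on a set of positive measure, and hence identically. Setting $a=0$ gives
$$f\circ s\in\operatorname{span}(s,t)\cap\operatorname{span}(s,s\circ t)=\operatorname{span}(s).$$
Thus $f_i$ does not depend on $i$. Setting $b=0$ gives the same conclusion for $g_i$. The determinant then equals $c_\lambda ab\det[s\circ t,s,t]$, so $c_\lambda=0$.

Finally, $z(x_2,x')-z(x_1,x')=\eta_1-\eta_2$ for almost every $x'$. This holds for almost all rows, so $z$ is additive. By assumption, $c=0$. ∎
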